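# Minimax Estimation in Linear Models When the Type of Gaussian Model Matrix Error Is Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gaussian uncertainty in the matrix of a linear model can be described in two ways. The random matrix model leads to a log-penalized total least squares (TLS) estimator, and the errors in variables (EIV) model leads to ordinary TLS. We determine the cost of not knowing which model produced the data. We assume independent Gaussian errors, known error variances, a known lower bound on the smallest singular value of the underlying matrix, and a fixed confidence level. With a fixed number of unknowns and a Gram matrix that grows linearly in the number $N$ of measurements, the worst-case normalized error rises from order $N^{-1/2}$ to order $N^{-1/4}$. We find its exact leading constant and attain it with two bisection searches. The same rate is attained for an unknown mixture of the two models.**

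***Index Terms*—Berkson error, errors in variables (EIV), linear models, minimax estimation, random model matrix, total least squares (TLS).**

## I. Introduction

Many estimation tasks reduce to recovering a deterministic vector $\mathbf x\in\mathbb R^K$ from $N$ measurements $\mathbf y=\mathbf G\mathbf x+\mathbf w$, where $\mathbf w$ is Gaussian noise. Often $\mathbf G$ is unavailable, and we hold only a matrix $\mathbf H$ that differs from it by Gaussian errors.

The literature on this problem has two branches, first separated by Berkson [1]. In the errors in variables (EIV) model, $\mathbf G$ is deterministic and $\mathbf H$ is a noisy reading of it. Maximum likelihood (ML) then gives the total least squares (TLS) estimator [2], [3]. In the random matrix, or Berkson, model, $\mathbf H$ is deterministic and $\mathbf G$ fluctuates around it. Wiesel, Eldar, and Beck [4] showed that ML in this model is TLS with a logarithmic penalty, and computed it by a line-search. Later work supplied performance bounds [5], structured versions [6], and a convex formulation [7]. Mixtures of the two error types have also been studied [8]–[11], typically with the split between them supplied externally or described by a prior.

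As [4] points out, the two models present the user with the same inputs: $\mathbf y$, $\mathbf H$, and two variances. Yet each ML estimator is inconsistent under the other model. This raises a question that, to our knowledge, has not been asked: *how well can $\mathbf x$ be estimated from these inputs if we are not told which model holds?*

We answer it in the minimax sense. When $K\ll\sqrt N$, there is a wide range of matrix strengths in which not knowing the model dominates the error. In that range we obtain the exact leading constant. When $K$ is of order $\sqrt N$ or more, and under mild conditions, the loss relative to the EIV model is only a constant factor. The bounds are attained by averaging two deregularized least squares (LS) solutions.

Section II states the problem, the estimator, and the results. Section III relates them to existing methods, Section IV evaluates the bounds in an example, and Section V concludes. Proofs are collected in the Appendix.

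Matrices and vectors are set in boldface. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\mathbf z\|_{\mathbf M}^2=\mathbf z^T\mathbf M\mathbf z$, and $\lambda_{\min}$ for the least eigenvalue. A standard Gaussian matrix or vector has independent $\mathcal N(0,1)$ entries. The upper $\delta$-quantile of $\mathcal N(0,1)$ is $z_\delta$, and $\chi_N^2$ is a chi-square variable with $N$ degrees of freedom. The symbol $\asymp$ means equality up to positive factors depending only on $\delta$.

## II. Minimax Estimation

Both models belong to the family

$$\mathbf y=\mathbf G\mathbf x+\mathbf w,\qquad \mathbf H=\mathbf L+\sigma_h\sqrt p\,\mathbf W_1,\qquad \mathbf G=\mathbf L+\sigma_h\sqrt{1-p}\,\mathbf W_2 .\tag{1}$$

Here $\mathbf L$ is an unknown deterministic $N\times K$ matrix, $p\in[0,1]$, and $\mathbf W_1,\mathbf W_2,\mathbf w/\sigma_w$ are independent and standard Gaussian. We observe $(\mathbf y,\mathbf H)$ and know $\sigma_h,\sigma_w>0$. The random matrix model is $p=0$, and the EIV model is $p=1$.

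Dividing $\mathbf y$ by $\sigma_w$, dividing $\mathbf G,\mathbf H,\mathbf L$ by $\sigma_h$, and multiplying $\mathbf x$ by $\sigma_h/\sigma_w$, we take $\sigma_h=\sigma_w=1$ from now on. Put

$$s(\mathbf z)=1+\|\mathbf z\|^2,\qquad q(\mathbf z)=\frac{\|\mathbf y-\mathbf H\mathbf z\|^2}{s(\mathbf z)} .\tag{2}$$

Thus $q$ is the TLS objective. For every $p$ we have $\mathbf y-\mathbf H\mathbf x\sim\mathcal N(\mathbf 0,s(\mathbf x)\mathbf I)$, so $q(\mathbf x)\sim\chi^2_N$. We measure errors relative to the total noise level $\sqrt{s(\mathbf x)}$.

Fix $d>0$ and $\delta\in(0,1/2)$. For $\mathcal P\subseteq[0,1]$, the *minimax radius* $r(\mathcal P)$ is the infimum of all $r$ for which some estimator satisfies

$$\Pr\left\{\|\widehat{\mathbf x}-\mathbf x\|>r\sqrt{s(\mathbf x)}\right\}\le\delta\tag{3}$$

for all $\mathbf x$, all $p\in\mathcal P$, and all $\mathbf L$ with $\mathbf L^T\mathbf L\succeq d\mathbf I$. The estimator may depend on $d$, $\delta$, and $\mathcal P$. Our question concerns $r(\{0,1\})$, and the answer is expressed through

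$$R_\delta=\min\left\{\frac{(z_\delta^2N/2)^{1/4}}{\sqrt d},\ \frac N{2d}\right\}.\tag{4}$$

**Theorem 1:** (a) Fix $\delta\in(0,1/2)$. Let $N\to\infty$, with $K$ and $d$ varying so that

$$K/\sqrt N\to0,\qquad K\sqrt N/d\to0,\qquad Kd/N^2\to0 .\tag{5}$$

Then

$$\frac{r(\{0,1\})}{R_\delta}\to1,\qquad \sup_{p\in[0,1]}\frac{r(\{p\})}{R_\delta}\to0,\qquad \limsup\frac{r([0,1])}{R_{\delta/2}}\le1 .$$

(b) Fix $\delta\in(0,1/10]$. There is a constant $C=C(\delta)$ such that, whenever $N\ge CK$ and $d\ge C\sqrt{NK}$,

$$\begin{aligned}r(\{1\})^2&\asymp\frac{K(N+d)}{d^2},\\ r(\{0,1\})^2\asymp r([0,1])^2&\asymp\frac{K(N+d)}{d^2}+\min\left\{\frac{\sqrt N}{d},\frac{N^2}{d^2}\right\}.\end{aligned}\tag{6}$$

*Proof:* Given in Appendix D. □

For fixed $K$ and $d$ proportional to $N$, the radius is $O(N^{-1/2})$ when the model is known and of exact order $N^{-1/4}$ when it is not. Under (5), allowing every mixture adds little to the two-model problem: at $\delta=0.05$, the leading constant grows by less than 10%. By part (b), the loss relative to the EIV model is bounded whenever one of the three ratios in (5) stays away from zero.

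We now construct the estimator. Let $\mathbf A=\mathbf H^T\mathbf H$, and for $u<\lambda_{\min}(\mathbf A)$ define

$$\mathbf x(u)=(\mathbf A-u\mathbf I)^{-1}\mathbf H^T\mathbf y,\qquad \rho(u)=q(\mathbf x(u)).\tag{7}$$

If $p$ were known, we would use the corrected LS estimate $\mathbf x(pN)$. Instead, we keep the part of the path on which $\rho(u)$ is a plausible value of $\chi_N^2$. Given $\tau\in(0,N)$ and $d_0>0$, set

$$\bar u=\min\{N-\tau,\ \lambda_{\min}(\mathbf A)-d_0\}.\tag{8}$$

If $\bar u<0$, output $\mathbf 0$. Otherwise, let $u_1$ be the least $u\in[0,\bar u]$ with $\rho(u)\le N+\tau$, and let $u_2$ be the least $u\in[0,\bar u]$ with $\rho(u)\le N-\tau$. Each is set to $\bar u$ if no such point exists. The estimate is

$$\widehat{\mathbf x}=\tfrac12\left(\mathbf x(u_1)+\mathbf x(u_2)\right).\tag{9}$$

**Lemma 1:** For every $c\ge N-\tau$, the set $\{u\in[0,\bar u]:\rho(u)\le c\}$ is either empty or a closed interval ending at $\bar u$.

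*Proof:* Given in Appendix A. □

Hence $u_1$ and $u_2$ can be found by bisection. After one singular value decomposition of $\mathbf H$, each step costs $O(K)$ operations.

Theorem 1 follows from two finite-sample bounds. In both, $t>0$ is a free parameter and $m=\sqrt K+t$.

**Theorem 2:** Let $e^{-t^2/2}\le\eta<1/2$. Let $\tau$ be the least number for which $\Pr\{\chi_N^2>N+\tau\}$ and $\Pr\{\chi_N^2<N-\tau\}$ are both at most $\eta$. Put

$$a=\min\left\{\sqrt{\frac{\tau}{2d}},\ \frac N{2d}\right\},\qquad b=\frac{m\sqrt{N+d}}{d},\qquad d_0=(1-5b)d.\tag{10}$$

Assume $m\le\sqrt N/4$, $b\le1/10$, and $\mathbf L^T\mathbf L\succeq d\mathbf I$. Then the estimator (9) satisfies

$$\|\widehat{\mathbf x}-\mathbf x\|\le(a+63b)\sqrt{s(\mathbf x)}\tag{11}$$

except with probability at most $\eta+6e^{-t^2/2}$ if $p\in\{0,1\}$, and at most $2\eta+6e^{-t^2/2}$ for any $p\in[0,1]$.

If $p$ is known, the estimate $\mathbf x(\min\{pN,N-\tau\})$ has error at most $17b\sqrt{s(\mathbf x)}$, except with probability at most $6e^{-t^2/2}$.

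*Proof:* Given in Appendix B. □

**Theorem 3:** Assume $m<\sqrt N$ and $\delta'=\delta+e^{-t^2/2}<1/2$. Let $\chi_+$ and $\chi_-$ be the upper and lower $\delta'$-quantiles of $\chi^2_N$. Put $\omega=\chi_+/\chi_--1$ and $\gamma=d/(\sqrt N-m)^2$. Then

$$r(\{0,1\})\ge\frac{\xi_*}{2+\xi_*},\qquad \xi_*=\min\left\{\sqrt{\omega/\gamma},\ 1/\gamma\right\}.\tag{12}$$

If $\delta'<1/7$, then also $r(\{1\})^2\ge\nu/(8+8\nu)$, where $\nu=K(\gamma+1)/(4N\gamma^2)$.

*Proof:* Given in Appendix C. □

When $d$ is proportional to $N$, the hard instances behind (12) have weak signals, with $\|\mathbf x\|$ of order $N^{-1/4}$. For a fixed nonzero signal, the two ends of the family (1) behave differently.

**Theorem 4:** Fix $K$, $\mathbf x\ne\mathbf 0$, and $0<\gamma_0\le\gamma_1$, and let $d=\gamma_0N$.

(a) Fix $p<1$, and fix $t,\eta$ as in Theorem 2. There is a constant $C$ such that, for all large $N$ and all $\mathbf L$ with $d\mathbf I\preceq\mathbf L^T\mathbf L\preceq\gamma_1N\mathbf I$, the estimator (9) has error at most $C/\sqrt N$ with probability at least $1-2\eta-6e^{-t^2/2}$.

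(b) Fix $\delta\in(0,1/2)$. There are $c_1>0$ and sequences $\mathbf x_N=\mathbf x+O(N^{-1/4})$ and $p_N=1-O(N^{-1/4})$ with the following property. For all large $N$, every estimator has error at least $c_1N^{-1/4}$ with probability greater than $\delta$, under either $(\mathbf x,1)$ or $(\mathbf x_N,p_N)$, for some $\mathbf L$ with $\mathbf L^T\mathbf L\succeq d\mathbf I$.

*Proof:* Given in Appendix E. □

Thus, at a fixed nonzero signal, the random matrix model keeps its usual rate even when $p$ is unknown. Near the EIV model, a small undetectable Berkson component prevents any estimator from keeping that rate uniformly.

## III. Comparison to Related Methods

### A. Comparison to the ML and TLS Estimators

Consider the penalized problem

$$\min_{\mathbf z}\ \{q(\mathbf z)+\lambda\log s(\mathbf z)\}.\tag{13}$$

TLS corresponds to $\lambda=0$, and the ML estimator of [4] to $\lambda=N$. Any solution satisfies

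$$\mathbf H^T(\mathbf y-\mathbf H\mathbf z)+(q(\mathbf z)-\lambda)\mathbf z=\mathbf 0 .$$

Suppose $K$ and $p$ are fixed, $\|\mathbf L\|^2=O(N)$, and $\mathbf z\to\mathbf x\ne\mathbf 0$ in probability. Then $\mathbf H^T(\mathbf y-\mathbf H\mathbf z)/N\to-p\mathbf x$ and $q(\mathbf z)/N\to1$, which forces $\lambda/N\to1-p$. The correct weight of the logarithmic penalty is therefore set by the Berkson share of the error. In particular, the estimator of [4] is inconsistent for each $p>0$, and TLS is inconsistent for each $p<1$.

The path (7) is a search over this weight. If $\lambda=\rho(u)-u\ge0$, identity (14) below gives $q(\mathbf z)\ge u+\lambda s(\mathbf x(u))/s(\mathbf z)$. Since $1/v+\log v\ge1$ for $v>0$, it follows that $\mathbf x(u)$ solves (13).

### B. Comparison to the Discrepancy Principle

The use of $q(\mathbf x)$ as a pivot goes back to Anderson and Rubin [12]. Matching a residual to a noise level that depends on $\|\mathbf z\|$ is the generalized discrepancy principle [13], [14]. That principle normally selects a positive regularization parameter, whereas (7) uses a nonpositive one.

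Its minimum-norm form gives a variant that needs no knowledge of $d$. Let $\mathbf z$ minimize $\|\mathbf z\|$ subject to $q(\mathbf z)\le N+\tau$. Under the assumptions of Theorem 2, Appendix B shows that

$$\|\mathbf z-\mathbf x\|\le\left(\sqrt{2\tau/d_0}+33b\right)\sqrt{s(\mathbf x)}$$

with probability at least $1-2\eta-6e^{-t^2/2}$. For small $b$, the leading term is about twice $\sqrt{\tau/(2d)}$. Taking a midpoint, a device familiar from optimal recovery [15], removes this factor of two.

### C. Comparison to Mixed Error Models

The latent representation (1) is due to the measurement error literature [8], [9]. Nonparametric regression under such mixtures is treated in [10], [11], and robust Bayesian procedures for each of the two error types are given in [16]. Fourth-root rates also occur in likelihood problems with singular information [17]. What is new here is the minimax theory for an unknown error type, including its constant and its dependence on $N$, $K$, and $d$.

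Knowledge of the variances, as assumed in [4], is essential. If $\sigma_w$ were free, the two distributions in the proof of (12) could be made identical by raising $\sigma_w$ in the random matrix model.

## IV. Numerical Example

Take $K=4$, $d=N$, and $\delta=0.05$. If the random matrix model is known to hold, LS achieves the radius $\sqrt{9.49/d}$, where $9.49$ is the 95% point of $\chi_4^2$. The table compares this with the lower bound (12), evaluated at $t=4$, and with $R_\delta$. The entries are rounded evaluations of the formulas, not simulations.

| $N$ | LS radius, $p=0$ known | Lower bound (12), model unknown | $R_\delta$ |
|---|---|---|---|
| $10^4$ | 0.031 | 0.093 | 0.108 |
| $10^6$ | 0.0031 | 0.033 | 0.034 |

In this example, a million measurements of unknown type cannot guarantee the accuracy of ten thousand measurements known to follow the random matrix model.

## V. Conclusion

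With Gaussian errors of known variances, one estimator can serve both the random matrix model and the EIV model. Under (5), the worst-case price of doing so is $R_\delta$ to leading order, and two bisections attain it.

The exact constant for the whole mixture family remains open; we have placed its radius asymptotically between $R_\delta$ and $R_{\delta/2}$. It would also be useful to know whether the two-model constant can be attained without knowing $d$, and what can be recovered when the error type differs between columns.

## Appendix

### A. Deterministic Properties of the Path

The function $\phi_u(\mathbf z)=\|\mathbf y-\mathbf H\mathbf z\|^2-us(\mathbf z)=(q(\mathbf z)-u)s(\mathbf z)$ is quadratic, with Hessian $2(\mathbf A-u\mathbf I)$. For $u<\lambda_{\min}(\mathbf A)$ its minimizer is $\mathbf x(u)$. Writing $s_u=s(\mathbf x(u))$, we get

$$\|\mathbf z-\mathbf x(u)\|^2_{\mathbf A-u\mathbf I}=(q(\mathbf z)-u)s(\mathbf z)-(\rho(u)-u)s_u .\tag{14}$$

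In an orthonormal eigenbasis of $\mathbf A$, each coordinate of $\mathbf x(u)$ has constant sign and nondecreasing magnitude. In particular, $s_u$ is nondecreasing.

*Proof of Lemma 1:* The minimum value $(\rho(u)-u)s_u$ of $\phi_u$ has derivative $-s_u$ with respect to $u$. Hence $\rho'(u)=-(\rho(u)-u)s_u'/s_u$. Wherever $\rho(u)>c$ on $[0,\bar u]$, we have $\rho(u)>u$ and so $\rho'(u)\le0$. Therefore $\rho$ cannot rise above $c$ once it is at or below $c$. □

For $\theta\in[0,\bar u]$, define

$$\mathbf D=\mathbf A-\theta\mathbf I,\qquad \mathbf g=\mathbf H^T(\mathbf y-\mathbf H\mathbf x)+\theta\mathbf x .$$

Then $\mathbf x(\theta)-\mathbf x=\mathbf D^{-1}\mathbf g$. Expanding $\phi_\theta$ about $\mathbf x$ gives, for $\mathbf h=\mathbf z-\mathbf x$,

$$\|\mathbf h\|_{\mathbf D}^2-2\mathbf g^T\mathbf h=(q(\mathbf z)-\theta)s(\mathbf z)-(q(\mathbf x)-\theta)s(\mathbf x).\tag{15}$$

**Lemma 2:** Let $\bar u\ge0$ and $\boldsymbol\Delta=\mathbf x(u_2)-\mathbf x(u_1)$.

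(a) For all $u\in[u_1,u_2]$,

$$\|\widehat{\mathbf x}-\mathbf x(u)\|\le\frac{\|\boldsymbol\Delta\|}{2}\le\min\left\{\sqrt{\frac{\tau}{2d_0}},\frac N{2d_0}\right\}\sqrt{s_{u_1}} .$$

(b) Let $\theta\in[0,\bar u]$. Suppose that $q(\mathbf x)\le N+\tau$ if $\theta<\bar u$, and that $q(\mathbf x)\ge N-\tau$ if $\theta>0$. Then some $u_*\in[u_1,u_2]$ satisfies $\|\mathbf x(u_*)-\mathbf x\|_{\mathbf D}\le2\|\mathbf g\|_{\mathbf D^{-1}}$.

*Proof:* (a) The first inequality follows from the monotonicity of each coordinate. For the second, assume $u_1<u_2$. Then $u_1<\bar u$ gives $\rho(u_1)\le N+\tau$, and $u_2>0$ gives $\rho(u_2)\ge N-\tau$ by continuity. Applying (14) with $u=u_2$ and $\mathbf z=\mathbf x(u_1)$ yields

$$\|\boldsymbol\Delta\|^2_{\mathbf A-u_2\mathbf I}+(N-\tau-u_2)(s_{u_2}-s_{u_1})\le2\tau s_{u_1}.\tag{16}$$

The second term is nonnegative and $\mathbf A-u_2\mathbf I\succeq d_0\mathbf I$, so $\|\boldsymbol\Delta\|^2\le2\tau s_{u_1}/d_0$. Also,

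$$\boldsymbol\Delta=(u_2-u_1)(\mathbf A-u_2\mathbf I)^{-1}\mathbf x(u_1),\tag{17}$$

so $\|\boldsymbol\Delta\|\le N\sqrt{s_{u_1}}/d_0$.

(b) If $u_1\le\theta\le u_2$, take $u_*=\theta$. Otherwise, let $u$ be the endpoint of $[u_1,u_2]$ nearest to $\theta$, and write $\rho=\rho(u)$ and $\mathbf h=\mathbf x(u)-\mathbf x$. By the Cauchy–Schwarz inequality, it suffices to show that $J=\|\mathbf h\|_{\mathbf D}^2-2\mathbf g^T\mathbf h\le0$.

Multiply (14) at $\mathbf z=\mathbf x$ by $\rho-\theta$, multiply (15) at $\mathbf z=\mathbf x(u)$ by $\rho-u$, and add. The terms in $s_u$ cancel, leaving

$$(\rho-\theta)\|\mathbf h\|^2_{\mathbf A-u\mathbf I}+(\rho-u)J=(\rho-q(\mathbf x))(\theta-u)s(\mathbf x).\tag{18}$$

Suppose $\theta<u=u_1$. Then $u_1>0$ and $\theta<\bar u$, so $\rho\ge N+\tau\ge q(\mathbf x)$. The right side of (18) is nonpositive and $\rho>u>\theta$. Hence $J\le0$.

Suppose $\theta>u=u_2$. Then $u_2<\bar u$ and $\theta>0$, so $\rho\le N-\tau\le q(\mathbf x)$. The right side of (18) is again nonpositive, which gives $J\le0$ when $\rho\ge\theta$. When $\rho<\theta$, we have $\rho<\theta\le N-\tau\le q(\mathbf x)$, and (15) gives $J\le0$ directly. □

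### B. Proof of Theorem 2

We use two standard facts [18]. For an $n\times k$ standard Gaussian matrix with $n\ge k$, each of the following has probability at most $e^{-t^2/2}$: the largest singular value exceeds $\sqrt n+\sqrt k+t$, and the smallest is below $\sqrt n-\sqrt k-t$. Also, a standard Gaussian vector in $\mathbb R^n$ has norm above $\sqrt n+t$ with probability at most $e^{-t^2/2}$. The first fact with $k=1$ shows that

$$\tau\le3(1+t)\sqrt N\le3m\sqrt N<N .\tag{19}$$

Write $s=s(\mathbf x)$, $\boldsymbol\Lambda=\mathbf L^T\mathbf L$, and $\mathbf U=\mathbf L\boldsymbol\Lambda^{-1/2}$, which has orthonormal columns. The residual at the true parameter is

$$\mathbf e=\mathbf y-\mathbf H\mathbf x=\mathbf n-\sqrt p\,\mathbf W_1\mathbf x,\qquad \mathbf n=\sqrt{1-p}\,\mathbf W_2\mathbf x+\mathbf w .$$

The vector $\mathbf n$ is independent of $\mathbf W_1$ and has independent Gaussian entries of variance at most $s$. Outside an event of probability at most $6e^{-t^2/2}$,

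$$\|\mathbf U^T\mathbf W_1\|\le2m,\qquad\|\mathbf W_1^T\mathbf W_1-N\mathbf I\|\le3m\sqrt N,$$

$$\|\mathbf U^T\mathbf e\|\le m\sqrt s,\qquad\|\mathbf n\|\le2\sqrt{Ns},\qquad\|\mathbf W_1^T\mathbf n\|\le m\|\mathbf n\| .$$

Assume these bounds, and set $\theta=\min\{pN,N-\tau\}$, so that $0\le pN-\theta\le\tau$. We have

$$\mathbf A-pN\mathbf I=\boldsymbol\Lambda+\sqrt p\,(\mathbf L^T\mathbf W_1+\mathbf W_1^T\mathbf L)+p(\mathbf W_1^T\mathbf W_1-N\mathbf I).$$

After multiplication on both sides by $\boldsymbol\Lambda^{-1/2}$, the last two terms have total norm at most $4m/\sqrt d+3m\sqrt N/d\le5b$. Consequently,

$$\mathbf D=\mathbf A-\theta\mathbf I\succeq(1-5b)\boldsymbol\Lambda\succeq d_0\mathbf I,$$

and so $0\le\theta\le\bar u$. Next,

$$\mathbf g=\mathbf L^T\mathbf e+\sqrt p\,\mathbf W_1^T\mathbf n-p(\mathbf W_1^T\mathbf W_1-N\mathbf I)\mathbf x-(pN-\theta)\mathbf x .$$

Using (19), we obtain

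$$\|\boldsymbol\Lambda^{-1/2}\mathbf g\|\le\left(m+8m\sqrt{N/d}\right)\sqrt s\le\sqrt{65}\,b\sqrt{ds}.\tag{20}$$

Since $1-5b\ge1/2$, this implies

$$2\|\mathbf g\|_{\mathbf D^{-1}}/\sqrt{d_0}\le4\sqrt{65}\,b\sqrt s\le33b\sqrt s .\tag{21}$$

The claim for known $p$ now follows from $\mathbf x(\theta)-\mathbf x=\mathbf D^{-1}\mathbf g$.

Because $q(\mathbf x)\sim\chi_N^2$, the two inequalities $q(\mathbf x)\le N+\tau$ and $q(\mathbf x)\ge N-\tau$ each fail with probability at most $\eta$. If $p=0$, then $\theta=0$ and Lemma 2(b) needs only the first. If $p=1$, then $\theta=N-\tau=\bar u$ and it needs only the second. This accounts for the probabilities in the theorem.

On the remaining event, Lemma 2(b) and (21) give $\|\mathbf x(u_*)-\mathbf x\|\le33b\sqrt s$. The function $\sqrt{s(\cdot)}$ is 1-Lipschitz, so $\sqrt{s_{u_1}}\le\sqrt{s_{u_*}}\le(1+33b)\sqrt s$. By Lemma 2(a),

$$\frac{\|\widehat{\mathbf x}-\mathbf x\|}{\sqrt s}\le a\,\frac{1+33b}{1-5b}+33b\le a+(76a+33)b .$$

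Finally, (19) gives $a^2\le\tau/(2d)\le3b/2\le0.15$, so $76a+33\le63$. This proves (11). □

For the variant in Section III-B, suppose also that $|q(\mathbf x)-N|\le\tau$. Then $\mathbf x$ is feasible, so $s(\mathbf z)\le s$, and the right side of (15) is at most $2\tau s$. Hence $\|\mathbf z-\mathbf x\|_{\mathbf D}\le2\|\mathbf g\|_{\mathbf D^{-1}}+\sqrt{2\tau s}$, and (21) gives the stated bound.

### C. Proof of Theorem 3

We use the two-point and hypercube methods [19]. Let $c=\gamma+1$. Given $p$, draw $\mathbf L$ with independent $\mathcal N(0,c-p)$ entries, independently of the errors. Since $c-p\ge\gamma$, the condition $\mathbf L^T\mathbf L\succeq d\mathbf I$ fails with probability at most $e^{-t^2/2}$. An estimator satisfying (3) therefore fails with probability at most $\delta'$ under this prior.

For every $p$, the entries of $\mathbf H$ are now independent $\mathcal N(0,c)$. Each entry of $\mathbf y-\mathbf H\mathbf x$ has variance $s(\mathbf x)$, and its covariance with the corresponding row of $\mathbf H$ is $-p\mathbf x$. Gaussian conditioning gives

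$$\mathbf y\mid\mathbf H\sim\mathcal N(\mathbf H\boldsymbol\beta,v\mathbf I),\qquad \boldsymbol\beta=(1-p/c)\mathbf x,\qquad v=s(\mathbf x)-c\|\mathbf x-\boldsymbol\beta\|^2\ge1 .\tag{22}$$

Consider two such distributions with the same $\boldsymbol\beta$ and with variances $v_0<v_1$. Their likelihood ratio is increasing in $\|\mathbf y-\mathbf H\boldsymbol\beta\|^2$. By the Neyman–Pearson lemma, a test with error at most $\delta'$ under $v_0$ has error at least $\Pr\{v_1\chi_N^2\le v_0\chi_+\}$ under $v_1$. Thus

$$\text{both errors can be at most }\delta'\text{ only if }\ v_1/v_0\ge1+\omega .\tag{23}$$

Given $0<\xi<\xi_*$, choose $\boldsymbol\beta$ with $\|\boldsymbol\beta\|=\gamma\xi\sqrt{s(\boldsymbol\beta)}$. This is possible because $\gamma\xi<1$. Compare

$$p=0,\quad\mathbf x_0=\boldsymbol\beta\qquad\text{with}\qquad p=1,\quad\mathbf x_1=(1+1/\gamma)\boldsymbol\beta .$$

Both have conditional mean $\mathbf H\boldsymbol\beta$ in (22). Their variances are $v_0=s(\boldsymbol\beta)$ and $v_1=v_0+\|\boldsymbol\beta\|^2/\gamma$, so $v_1/v_0=1+\gamma\xi^2<1+\omega$.

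Suppose an estimator satisfies (3) for both models. If the two balls with centers $\mathbf x_i$ and radii $r\sqrt{s(\mathbf x_i)}$ were disjoint, checking which one contains $\widehat{\mathbf x}$ would give a test contradicting (23). They therefore intersect, and

$$\xi\sqrt{s(\mathbf x_0)}=\|\mathbf x_1-\mathbf x_0\|\le r\left(\sqrt{s(\mathbf x_0)}+\sqrt{s(\mathbf x_1)}\right)\le r(2+\xi)\sqrt{s(\mathbf x_0)} .$$

Letting $\xi\uparrow\xi_*$ proves (12).

For the second claim, take $p=1$ and draw $\mathbf x$ uniformly from $\{-\kappa,\kappa\}^K$, where $\kappa^2=\nu/K$. The variance $v$ in (22) is the same at all vertices. Adjacent vertices give distributions of $(\mathbf y,\mathbf H)$ with Kullback–Leibler divergence $2N\gamma^2\kappa^2/(cv)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every estimator therefore gets each sign wrong with average probability at least $1/4$. The fraction of wrong signs lies in $[0,1]$ and has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. On that event, $\|\widehat{\mathbf x}-\mathbf x\|^2\ge\nu/8$. Since $s(\mathbf x)=1+\nu$ and $\delta'<1/7$, the claim follows. □

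### D. Proof of Theorem 1

(a) Fix $t$ so large that $8e^{-t^2/2}\le\delta$ and $\delta'<1/2$, and put $\eta=\delta-6e^{-t^2/2}$. Conditions (5) imply $m=o(\sqrt N)$, $R_\delta\to0$, and $b=o(R_\delta)$. In particular, $\gamma\sim d/N$. The central limit theorem gives

$$\tau\sim z_\eta\sqrt{2N},\qquad\omega\sim2z_{\delta'}\sqrt{2/N}.$$

Theorems 2 and 3 then yield $\sup_pr(\{p\})\le17b=o(R_\delta)$ and

$$(1-o(1))R_{\delta'}\le r(\{0,1\})\le(1+o(1))R_\eta .$$

Theorem 2 with $\eta/2$ in place of $\eta$ gives $r([0,1])\le(1+o(1))R_{\eta/2}$. For $\alpha,\alpha'\in(0,1/2)$, the ratio $R_\alpha/R_{\alpha'}$ lies between $1$ and $\sqrt{z_\alpha/z_{\alpha'}}$. Letting $t\to\infty$ after $N\to\infty$ completes the proof.

(b) Choose $e^{-t^2/2}=\eta=\delta/8$. Then $2\eta+6e^{-t^2/2}=\delta$ and $\delta'<1/7$. For $C$ large enough, the assumptions of Theorems 2 and 3 hold, with $m\asymp\sqrt K$ and $\gamma\asymp d/N$. Also $\tau=O(\sqrt N)$ by (19), and $\omega\asymp N^{-1/2}$. Hence

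$$b^2\asymp\nu\asymp\frac{K(N+d)}{d^2},\qquad \xi_*^2\asymp\min\left\{\frac{\sqrt N}d,\frac{N^2}{d^2}\right\},\qquad a=O(\xi_*),$$

and both $\nu$ and $\xi_*$ are bounded. Combining the two theorems with $r(\{1\})\le r(\{0,1\})\le r([0,1])$ gives (6). □

### E. Proof of Theorem 4

(a) Work on the event used to prove (11). There $\|\mathbf A\|=O(N)$, and (20) gives $\|\mathbf g\|=O(\sqrt N)$. By Lemma 2,

$$\|\mathbf x(u_*)-\mathbf x\|=O(N^{-1/2}),\qquad\|\boldsymbol\Delta\|=O(N^{-1/4}),$$

so $\mathbf x(u_1)\to\mathbf x$. All constants are uniform over the event and over $\mathbf L$. From $(\mathbf A-u_1\mathbf I)\mathbf x(u_1)=\mathbf D\mathbf x+\mathbf g$ we obtain

$$(\theta-u_1)\mathbf x(u_1)=\mathbf g-\mathbf D(\mathbf x(u_1)-\mathbf x)=o(N).$$

As $\mathbf x\ne\mathbf 0$, this means $u_1=pN+o(N)$.

Let $S=\boldsymbol\Delta^T\mathbf x(u_1)$. By (17), $S\ge0$ and $\|\boldsymbol\Delta\|_{\mathbf A-u_2\mathbf I}^2=(u_2-u_1)S$. Also, $s_{u_2}-s_{u_1}=2S+\|\boldsymbol\Delta\|^2\ge S$. Thus (16) gives $(N-\tau-u_1)S\le2\tau s_{u_1}$. Since $p<1$, we conclude that $S=O(N^{-1/2})$.

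Using (17) once more,

$$S\ge\frac{d_0}{\|\mathbf A\|}\,\|\boldsymbol\Delta\|\,\|\mathbf x(u_1)\| .$$

Therefore $\|\boldsymbol\Delta\|=O(N^{-1/2})$, and Lemma 2(a) finishes the proof.

(b) Use the priors of Appendix C with a fixed $t$ for which $\delta'<1/2$. Then $\gamma\to\gamma_0$. For a constant $c_0>0$, put

$$\zeta=c_0N^{-1/4},\qquad\mathbf x_N=(1-\zeta)\mathbf x,\qquad p_N=1-\frac{\gamma\zeta}{1-\zeta}.$$

For large $N$ we have $p_N\in[0,1]$. The pairs $(\mathbf x,1)$ and $(\mathbf x_N,p_N)$ give the same $\boldsymbol\beta=\gamma\mathbf x/c$ in (22).

The quadratic $s(\mathbf z)-c\|\mathbf z-\boldsymbol\beta\|^2$ has Hessian $-2\gamma\mathbf I$ and is maximized at $\mathbf z=\mathbf x$. The two variances in (22) therefore differ by $\gamma\zeta^2\|\mathbf x\|^2$, and both are at least $1$. Since $\sqrt N\omega$ has a positive limit, a small enough $c_0$ makes their ratio less than $1+\omega$ for all large $N$.

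An estimator with error below $\zeta\|\mathbf x\|/2$ with probability at least $1-\delta$, under both pairs and all admissible $\mathbf L$, would give a test contradicting (23). The claim follows with $c_1=c_0\|\mathbf x\|/2$. □
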